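\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\inc}{^{\mathrm{in}}}
\newcommand{\out}{^{\mathrm{out}}}

\title{Relaxation Gaps in Random Graphs of Convex Sets}
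\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convex relaxation of the shortest-path problem in graphs of convex sets can be arbitrarily loose, yet it is nearly exact in experiments on random instances. We ask whether this behavior persists when the graph grows and the sets keep their size. We first show that, on any graph with Lipschitz edge lengths, the relaxation saves at most $\delta$ per bit of entropy of its flow, where $\delta$ is the Lipschitz constant times the diameter of the sets. This gives a gap bound and an exactness criterion, both with optimal constants. We then consider sparse random graphs with $N$ vertices. When $\delta$ is below a threshold that does not depend on $N$, the optimal cost grows like $\log N$ while the additive gap stays bounded in probability. Some restriction on the size is necessary: for larger random cubes in high dimension $n$, the optimal cost still grows like $\log N$ but exceeds the relaxed cost by a factor of at least $1.1^n$.
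\end{abstract}

\noindent\textbf{Key words.} Graphs of convex sets, shortest-path problem, perspective relaxation, entropy, random graphs.

\noindent\textbf{MSC codes.} 05C80, 60C05, 90C11, 90C25, 90C35.

\section{Introduction}

The Shortest-Path Problem (SPP) in a Graph of Convex Sets (GCS) asks for a path through a directed graph, together with a point in the convex set attached to each visited vertex, so that a sum of convex edge lengths is minimized. Marcucci, Umenberger, Parrilo, and Tedrake~\cite{gcs} introduced this problem, proved it NP-hard, and gave a compact mixed-integer formulation of it. The convex relaxation of their formulation is often so accurate that motion planners solve only the relaxation and round the result~\cite{planning}.

Two experiments in~\cite{gcs} point in opposite directions. On random graphs whose sets are randomly placed cubes, the relaxation is usually exact or close to it, although for squared lengths it degrades with the dimension and the edge density~\cite[Section~9.2]{gcs}. On a symmetric instance with five vertices, it gives the useless lower bound zero~\cite[Section~9.4]{gcs}. The random instances have at most a few hundred vertices, so their good behavior might be an effect of their short paths. A relaxation that saves a little at every vertex would accumulate a gap proportional to the number of edges in the optimal path.

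In this paper we ask whether this accumulation takes place in a large random GCS. The answer depends on the size of the sets. For small sets of fixed size the gap does not grow with the graph at all. For larger sets the relaxation can lose almost the whole cost.

\subsection{Contributions}

Let $\OPT$ and $\REL$ be the optimal values of the problem and of its relaxation. Let $\delta$ be the diameter of the sets times the Lipschitz constant of the edge lengths.

\subsubsection*{Entropy bound (Section~\ref{sec:entropy})}
We prove that, on every graph,
\[
\OPT-\REL\le \delta\log_2\sum_w 2^{-(c(w)-\OPT)/\delta},
\]
where $w$ ranges over the walks from source to target and $c(w)$ is the cost of $w$. If the terms other than that of an optimal path add up to at most $1/16$, the relaxation is exact. Neither statement involves the dimension or the number of edges in a path, and neither constant can be improved.

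\subsubsection*{Bounded gap for small sets (Section~\ref{sec:small})}
In a sparse random GCS, the number of paths from a vertex with cost at most $x$ grows like $2^{x/\tau}$, for a constant $\tau$ that we call the doubling length. We prove that if $\delta<\tau$ then both $\OPT$ and $\REL$ equal $\tau\log_2 N$ up to terms that are bounded in probability. For cubes of volume $\Lambda$ in $\R^n$, Euclidean lengths, and mean degree $d$, it suffices that $d\Lambda\le(5n)^{-n}$. We also show that the probability of a nonzero gap in a large graph vanishes as the cubes shrink.

\subsubsection*{Large gap for larger sets (Section~\ref{sec:large})}
In the same model with, e.g., $d\Lambda=1/2$, and with $n$ and $d$ large, we prove that $\OPT$ still has order $\log N$ but $\REL\le1.1^{-n}\,\OPT$ with probability close to one. Thus the relaxation changes regime as the volume of the cubes increases, and it can fail without any designed symmetry.

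\subsection{Related works}

\subsubsection*{Graphs of convex sets}
The formulation of~\cite{gcs} is extended to other graph problems in~\cite{unified}, and shortest walks are studied in~\cite{walks}. The relaxation is exact when the sets are points~\cite{gcs}. The closest guarantee that we know is due to Verhagen et al.~\cite[Proposition~1]{bundles}: on a fixed graph, the gap vanishes with the diameter of the sets. We are not aware of earlier bounds in terms of the number of near-optimal paths, or of an average-case analysis. Sampling edges in proportion to their flows, as we do below, is the rounding idea of~\cite{planning}.

\subsubsection*{Entropy of flows}
The decomposition of the entropy of a random route into vertex terms is known in traffic assignment~\cite{akamatsu}. The logarithm of an exponential sum over walks is the free-energy distance of randomized shortest paths~\cite{kivimaki}. In those works the entropy is deliberately added to the objective. Here it bounds the error of a relaxation that contains no entropy term.

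\subsubsection*{Random and stable instances}
Small integrality gaps are known for random integer programs with few constraints~\cite{dyer}, and some cut relaxations are exact on instances with a sufficiently dominant optimum~\cite{makarychev}. Shortest paths in sparse random graphs with independent scalar lengths are well understood~\cite{bhamidi,daly}. Our estimate of $\OPT$ is an analogue of those results, proved by standard moment methods. We give the proof because the cost of a path in a GCS is not a sum of independent edge terms.

\section{Problem statement}

We first recall the problem and its relaxation, and then define our random instances. From now on, $\log$ has base two.

\subsection{The SPP in GCS and its relaxation}

Let $G:=(\cV,\cE)$ be a directed graph without loops, with no edge entering the source $s$ or leaving the target $t$. Each vertex $v$ has a nonempty compact convex set $\cX_v\subset\R^n$. Each edge $e=(u,v)$ has a convex length $\ell_e:\cX_u\times\cX_v\to\R_{\ge0}$.

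\begin{assumption}\label{ass}
In some norm, every set $\cX_v$ has diameter at most $D$ and every $\ell_e$ is $L$-Lipschitz in each argument. We let $\delta:=LD>0$.
\end{assumption}

This assumption holds throughout. It covers the Euclidean distance and its square, but it excludes edge constraints encoded by infinite lengths.

Paths and cycles have distinct vertices, while walks may repeat them. The \emph{cost} $c(w)$ of a walk or cycle $w$ is the minimum of $\sum_{e=(u,v)\in w}\ell_e(x_u,x_v)$ over $x_v\in\cX_v$. Edges are counted with multiplicity, and a repeated vertex keeps the same position. Let $\cP$ and $\cW$ be the sets of $s$-$t$ paths and walks. The instance is \emph{feasible} if $\cP\ne\emptyset$. Since every walk contains a path, the optimal value of the SPP in GCS is
\[
\OPT:=\min_{p\in\cP}c(p)=\min_{w\in\cW}c(w).
\]
The relaxation from~\cite[Section~5.3]{gcs} is
\begin{subequations}\label{eq:rel}
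\begin{align}
\text{minimize}\quad&\sum_{e\in\cE:\,y_e>0}y_e\,\ell_e(z_e/y_e,z_e'/y_e)\\
\text{subject to}\quad&\sum_{e\in\cE_s\out}y_e=\sum_{e\in\cE_t\inc}y_e=1,\\
&\sum_{e\in\cE_v\inc}(z_e',y_e)=\sum_{e\in\cE_v\out}(z_e,y_e),\quad\sum_{e\in\cE_v\out}y_e\le1,&&\forall v\ne s,t,\label{eq:cons}\\
&y_e\ge0,\quad z_e\in y_e\cX_u,\quad z_e'\in y_e\cX_v,&&\forall e=(u,v)\in\cE.
\end{align}
\end{subequations}
Here $\cE_v\inc$ and $\cE_v\out$ are the edges entering and leaving $v$. We call $z_e/y_e$ and $z_e'/y_e$ the \emph{tail point} and the \emph{head point} of $e$. The optimal value of~\eqref{eq:rel} is $\REL\le\OPT$.

\subsection{Random instances}

Fix a mean degree $d>1$, a compact convex set $\Omega\subset\R^n$, a convex length $\ell:\Omega^2\to[0,B]$ shared by all edges, and a distribution over nonempty compact convex subsets of $\Omega$. A \emph{random GCS} has $N$ vertices, two of which are $s$ and $t$. Each admissible edge is present independently with probability $d/N$. The sets are drawn independently of each other and of the edges.

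The probability of feasibility has a positive limit as $N\to\infty$~\cite{karp}. We write $Y=O_P(1)$ if
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\Prob(\text{the instance is feasible and }|Y|>K)=0.
\]

In the \emph{cube model}, $\cX_v:=\xi_v+[-\sigma/2,\sigma/2]^n$ with $\xi_v$ uniform in $[0,1]^n$ and $0<\sigma\le1$. We take $\Omega:=[-1/2,3/2]^n$ and denote the volume of the cubes by $\Lambda:=\sigma^n$.

\begin{remark}
These are the sets used in~\cite[Section~9.2]{gcs}. That generator also fixes the source and target at opposite corners and plants $s$-$t$ paths, which often have few edges. We plant no paths, so that errors have room to accumulate.
\end{remark}

\begin{definition}
Let $c_k$ be the cost of a path through the first $k$ sets of an independent sequence, with $c_0=c_1=0$. For $T>0$, let
\[
\alpha_k(T):=d^k\,\E\,2^{-c_k/T},\qquad A(T):=\sum_{k\ge0}\alpha_k(T).
\]
The \emph{doubling length} is $\tau:=\sup\{T:A(T)<\infty\}$, with $\sup\emptyset:=0$.
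\end{definition}

\section{Information-theory background}

This section collects two standard facts about the Shannon entropy $H$, measured in bits. The first is the Gibbs inequality. If $W$ takes countably many values and has finite entropy, then for $f\ge0$ and $T>0$,
\begin{equation}\label{eq:gibbs}
\E f(W)-TH(W)\ge-T\log\sum_w2^{-f(w)/T}.
\end{equation}
It follows from Jensen's inequality applied to the logarithm of $2^{-f(w)/T}/\Prob(W=w)$.

The second fact concerns the \emph{Gini impurity} $g(q):=\sum_iq_i(1-q_i)$ of a probability vector $q$. See~\cite{topsoe} for the case of two outcomes.

\begin{lemma}\label{lem:gini}
Every finite probability vector satisfies $g(q)\le H(q)/2$, and $g(q)\le2(1-q_i)$ for each $i$.
\end{lemma}

\begin{proof}
We have $1-H(\frac{1+x}2,\frac{1-x}2)=\sum_{k\ge1}x^{2k}/(2k(2k-1)\ln2)$. The coefficients are positive and sum to one, so the series is at most $x^2$. This gives $H(r,1-r)\ge4r(1-r)$. Now merge two entries $a,b>0$ of $q$. The impurity decreases by $2ab$, and the entropy decreases by at least $4ab/(a+b)\ge4ab$. Merging until one entry is left proves the first claim. The second follows from $g(q)\le1-q_i^2$.
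\end{proof}

\section{Entropy bound on the relaxation gap}\label{sec:entropy}

In this section the instance is arbitrary and feasible. We associate a random walk with each feasible point of~\eqref{eq:rel}, and we show that the relaxation saves cost only where this walk is uncertain.

\subsection{The walk of a relaxed solution}

Fix a feasible point of~\eqref{eq:rel} with cost $F$. No flow leaves the set of vertices reachable from $s$ through edges with positive flow. By conservation, this set contains $t$ and no flow enters it. We discard the other vertices and all edges without flow, which preserves feasibility and does not increase the cost. Every remaining vertex can reach $t$, since otherwise the vertices that cannot would receive flow without releasing any.

Let $y_v$ be the flow through $v$, with $y_s=y_t=1$. For $e=(u,v)$, define $q_e:=y_e/y_u$ and $q_e':=y_e/y_v$. Let $W\in\cW$ be the trajectory of the Markov chain that starts at $s$, has transition probabilities $q_e$, and stops at $t$. Its expected numbers of visits are the unique solution of $\nu_s=1$ and $\nu_v=\sum_{e=(u,v)}\nu_uq_e$ for $v\neq s$. Hence $\nu_v=y_v$, and edge $e$ is traversed $y_e$ times on average.

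By telescoping, $\Prob(W=w)=\prod_{e\in w}q_e=\prod_{e\in w}q_e'$. The reversal of $W$ is therefore a Markov chain with transition probabilities $q_e'$, and
\begin{equation}\label{eq:chain}
H(W)=\sum_ey_e\log(1/q_e)=\sum_ey_e\log(1/q_e').
\end{equation}

Let $\bar x_v\in\cX_v$ be the flow-weighted mean of the tail points of the edges leaving $v$. By~\eqref{eq:cons}, this is also the mean of the head points of the edges entering $v$. We use the first description for $s$ and the second for $t$.

\begin{lemma}\label{lem:key}
Let $\Gamma:=\sum_ey_e(1-q_e)$ and $\Gamma':=\sum_ey_e(1-q_e')$. Then
\[
\E\,c(W)\le\sum_{e=(u,v)}y_e\,\ell_e(\bar x_u,\bar x_v)\le F+\delta(\Gamma+\Gamma')\le F+\delta H(W).
\]
\end{lemma}

\begin{proof}
The second expression is the expected length of $W$ with the vertices placed at $\bar x_v$, which proves the first inequality. The tail point of $e=(u,v)$ has weight $q_e$ in the average $\bar x_u$, so it lies within $(1-q_e)D$ of $\bar x_u$. Likewise, the head point lies within $(1-q_e')D$ of $\bar x_v$. Assumption~\ref{ass} then gives the second inequality. Finally, $\Gamma=\sum_{v\ne t}y_v\,g((q_e)_{e\in\cE_v\out})$, which is at most $H(W)/2$ by Lemma~\ref{lem:gini} and~\eqref{eq:chain}. The same holds for $\Gamma'$.
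\end{proof}

\begin{remark}\label{rem:round}
Lemma~\ref{lem:key} gives a deterministic rounding. Fix the positions $\bar x_v$ and solve a classical SPP on the remaining graph. The resulting path has cost at most $F+\delta H(W)$.
\end{remark}

\subsection{Gap bound}

\begin{theorem}\label{th:gap}
Every feasible instance satisfies
\[
\OPT-\REL\le\delta\log\sum_{w\in\cW}2^{-(c(w)-\OPT)/\delta}.
\]
In particular, $\OPT-\REL\le\delta\log|\cP|$ if $G$ is acyclic.
\end{theorem}

\begin{proof}
At an optimal solution, Lemma~\ref{lem:key} gives $\REL\ge\E c(W)-\delta H(W)$. Apply~\eqref{eq:gibbs} with $T=\delta$.
\end{proof}

The next example, modeled on~\cite[Section~9.4]{gcs}, shows that $\delta$ cannot be replaced by anything smaller.

\begin{example}\label{ex:diamond}
On the real line, use the length $|x_v-x_u|$ and the five layers of sets
\[
\{0\}\ \to\ [-a,1]\ \to\ \big(\{-a\}\text{ or }\{1\}\big)\ \to\ [-a,1]\ \to\ \{0\},
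\]
where $0<a\le1$. Here $\delta=1+a$, and the two paths cost $2a$ and $2$. The relaxation attains cost zero by sending flow $a/(1+a)$ through $\{1\}$. For $a=1$, a series of $k$ copies has $2^k$ paths, each of cost $k\delta$, and $\REL=0$. Theorem~\ref{th:gap} then holds with equality for every $k$.
\end{example}

\subsection{Exactness criterion}

Diverting a small flow $\varepsilon$ from a path creates entropy of order $\varepsilon\log(1/\varepsilon)$, but impurity only of order $\varepsilon$. Using the impurity at the first diversion leads to a condition for a zero gap.

\begin{theorem}\label{th:exact}
If a path $p\in\cP$ satisfies
\[
Z:=\sum_{w\in\cW\setminus\{p\}}2^{-(c(w)-c(p))/\delta}\le\frac1{16},
\]
then $\REL=\OPT=c(p)$. The statement is false for every constant larger than $1/16$.
\end{theorem}

\begin{proof}
Take an optimal solution of~\eqref{eq:rel} and let $\varepsilon:=\Prob(W\ne p)$. If $\varepsilon=0$, Lemma~\ref{lem:key} gives $\REL\ge c(p)$. Otherwise let $W'$ have the law of $W$ conditioned on $W\ne p$.

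The quantity $\Gamma$ is the expected sum of the impurities of the transitions made by $W$. We split this sum just after the first transition that departs from $p$. By Lemma~\ref{lem:gini}, each transition in the first part has impurity at most twice its conditional probability of departing from $p$. The first part therefore has expectation at most $2\varepsilon$. In the second part, we bound each impurity by half the entropy of the transition. By the Markov property, the expected sum of these entropies is $\varepsilon$ times the conditional entropy of $W'$ given its first part, which is at most $\varepsilon H(W')$. Thus $\Gamma\le2\varepsilon+\varepsilon H(W')/2$.

The reversed chain gives the same bound for $\Gamma'$. Lemma~\ref{lem:key} and~\eqref{eq:gibbs} now yield
\[
\REL\ge c(p)+\varepsilon\big(\E c(W')-c(p)-\delta H(W')-4\delta\big)\ge c(p)+\varepsilon\delta(-\log Z-4)\ge c(p).
\]

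For the last claim, take one copy of Example~\ref{ex:diamond} and add $2$ to the length of the edge entering $\{1\}$. The paths cost $2a$ and $4$, while $\REL\le2a/(1+a)<\OPT$. For the optimal path, $Z=2^{-(4-2a)/(1+a)}$ tends to $1/16$ as $a\to0$.
\end{proof}

\section{Random instances with small sets}\label{sec:small}

In a random GCS, spreading the flow over twice as many paths requires paths that are longer by about $\tau$. By Lemma~\ref{lem:key}, the extra bit saves at most $\delta$. The main result of the paper makes this comparison rigorous.

\begin{theorem}\label{th:main}
In a random GCS with $\delta<\tau$,
\[
\OPT=\tau\log N+O_P(1),\qquad\OPT-\REL=O_P(1).
\]
Moreover, $H(W)=O_P(1)$ uniformly over the optimal solutions of~\eqref{eq:rel}, and the rounding in Remark~\ref{rem:round} returns a path of cost $\OPT+O_P(1)$.
\end{theorem}

\begin{example}\label{ex:cubes}
In the cube model, let $\rho(u)$ be the smallest edge length between two cubes whose centers differ by $u$, and let $I_T:=\int_{\R^n}2^{-\rho(u)/T}du$. Minimizing each edge separately gives $\alpha_k(T)\le d(dI_T)^{k-1}$ for $k\ge1$. Hence $\tau\ge T$ whenever $dI_T<1$. For the Euclidean distance and its square, $I_T\to(2\sigma)^n$ as $T\to0$, so $\tau>0$ for small $\sigma$.

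For the Euclidean distance we have $\delta=\sigma\sqrt n$ and $\rho(u)\ge\sum_j(|u_j|-\sigma)_+/\sqrt n$. It follows that $I_T\le(2\sigma+2T\sqrt n/\ln2)^n$, which is less than $\Lambda(5n)^n$ for $T$ slightly larger than $\delta$. Theorem~\ref{th:main} therefore applies whenever $d\Lambda\le(5n)^{-n}$.
\end{example}

The second result concerns exactness. Note that the graph grows before the sets shrink.

\begin{theorem}\label{th:prob}
Fix $n\ge2$ and $d>1$. In the cube model, with the Euclidean distance or its square,
\[
\lim_{\sigma\to0}\limsup_{N\to\infty}\Prob(\text{the instance is feasible and }\REL<\OPT)=0.
\]
\end{theorem}

The rest of this section proves these theorems. We assume $\tau>0$ and write $x_N:=\tau\log N$ and $T_0:=3\tau/4$. The letter $C$ denotes constants that depend only on $d$, $B$, and a positive lower bound on $\tau$.

\subsection{Growth of the number of paths}

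Removing one edge from a path leaves two paths. The cost of the original is at least the sum of their costs, and at most this sum plus $B$. This approximate additivity is enough to count paths within a constant factor.

\begin{lemma}\label{lem:growth}
Let $M(x):=\sum_{k\ge0}d^k\,\Prob(c_k\le x)$. For $x\ge0$,
\[
2^{x/\tau}/d\le M(x)\le C\,2^{x/\tau}.
\]
We also have $\tau\le C$. For $T<\tau$, we have $A(T)\le C/(1-T/\tau)$, and $\alpha_k(T)$ decays geometrically in $k$.
\end{lemma}

\begin{proof}
The function $M$ is finite because $\tau>0$. Let $\kappa(x)$ be the first $k$ with $c_k>x$, and let $f(x):=\log\E\,d^{\kappa(x)}\ge\log d$. Since $c_k$ is nondecreasing, $M(x)=(2^{f(x)}-1)/(d-1)$. This lies between $2^{f(x)}/d$ and $2^{f(x)}/(d-1)$.

Draw sets until their cost exceeds $x$, and then draw a new block until its own cost exceeds $x'$. The blocks are independent, and their concatenation has cost in $(x+x',x+x'+3B]$. Hence
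\[
f(x+x')\le f(x)+f(x')\le f(x+x'+3B).
\]
By the first inequality and Fekete's lemma, $f(x)/x$ has a limit $\beta$ as $x\to\infty$, and $f(x)\ge\beta x$. Iterating the second gives $f(x)\le\beta(x+3B)$. In particular, $3B\beta\ge\log d$.

The identity $A(T)=(\ln2/T)\int_0^\infty2^{-x/T}M(x)\,dx$ now shows that $\beta=1/\tau$, and the bounds on $M$, $\tau$, and $A$ follow. Finally, the sequence $\alpha_k(T)$ is submultiplicative and summable, so it decays geometrically.
\end{proof}

A \emph{route} between two given vertices, possibly equal, is a walk whose interior vertices are distinct and differ from its ends. Its \emph{interior cost} $c^\circ$ is the cost of the path formed by its interior vertices. There are at most $N^k$ possible routes with $k$ interior vertices, and each is present with probability at most $(d/N)^{k+1}$. For given ends we obtain
\begin{equation}\label{eq:first}
\E\,\#\{\text{routes with }c^\circ\le x\}\le\frac dNM(x),\qquad\E\sum_{\text{routes}}2^{-c^\circ/T}\le\frac dNA(T).
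\end{equation}
A route is \emph{short} if $k\le\log^2N$. By geometric decay, for $T<\tau$ and $x=O(\log N)$, the contribution of the other routes to~\eqref{eq:first} is smaller than any power of $1/N$.

\subsection{Near-optimal paths}

Let $\cQ_K$ be the set of short $s$-$t$ paths with $c^\circ\le x_N+K$. Given a path $p$, cut another path or a cycle at every vertex it shares with $p$. We call the pieces that are not edges of $p$ its \emph{excursions}. Together with $p$, the ordered list of excursions determines the second path or cycle.

\begin{lemma}\label{lem:pairs}
Fix $K\ge0$ and $m\ge1$, and allow the edges incident with $s$ or $t$ to have probability up to $md/N$. Consider ordered pairs of distinct paths $p,p'\in\cQ_K$. The expected number of pairs in which $p'$ has two or more excursions is $o(1)$. The expected number with one excursion is at most $C4^{K/\tau}m^4$. Among the latter, those that share an interior vertex contribute at most $C4^{K/\tau}m^3$.
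\end{lemma}

\begin{proof}
By~\eqref{eq:first}, $\E|\cQ_K|$ is bounded. Condition on $p\in\cQ_K$. The excursions of $p'$ use disjoint new edges and interior vertices, and their interior costs sum to at most $x_N+K$. Thus the expected number of $p'$ with $j$ excursions is at most
\[
2^{(x_N+K)/T_0}\left((\log^2N+2)^2\,m^2\,dA(T_0)/N\right)^j.
\]
Since $2^{x_N/T_0}=N^{4/3}$, the sum over $j\ge2$ is $o(1)$.

A pair with one excursion consists of a common prefix with $i\ge0$ vertices after $s$, a common suffix with $i'\ge0$ vertices before $t$, and two internally disjoint middle routes. Let $c'_{i'}$ be an independent copy of $c_{i'}$. For $m=1$, the expected number of such pairs is at most
\begin{equation}\label{eq:pairs}
\sum_{i,i'\ge0}d^{i+i'}\,\E\left[\Big(\frac dNM(x_N+K-c_i-c'_{i'})\Big)^2\right]\le C4^{K/\tau}A(\tau/2)^2.
\end{equation}
For general $m$, each edge incident with $s$ or $t$ adds a factor of at most $m$. There are at most four such edges, and at most three if $i+i'>0$.
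\end{proof}

\begin{proposition}\label{prop:opt}
We have $\OPT=x_N+O_P(1)$ and, for each $T<\tau$,
\[
\sum_{p\in\cP}2^{-(c(p)-x_N)/T}=O_P(1).
\]
The bounds implicit in $O_P(1)$ depend only on $d$, $B$, $T/\tau$, and a positive lower bound on $\tau$.
\end{proposition}

\begin{proof}
By~\eqref{eq:first}, the expected number of paths with cost at most $x_N+j$ is at most $C2^{j/\tau}$. Hence $\Prob(\OPT\le x_N-K)\le C2^{-K/\tau}$. For integer $K$, the paths with cost above $x_N-K$ contribute at most $C\sum_{j\ge-K}2^{-j/T}2^{(j+1)/\tau}<\infty$ to the expectation of the sum in the statement. It remains to bound $\OPT$ from above.

Fix $m$ and $r$. Run $r$ steps of breadth-first search forward from $s$ and backward from $t$. With probability $1-o(1)$, the searches visit disjoint sets of at most $\log N$ vertices. Their generation sizes converge in law to those of Galton--Watson processes with Poisson offspring of mean $d$. Such a process either dies out or tends to infinity. We can therefore choose $r$, depending only on $d$ and $m$, so that the following event has probability at most $1/m+o(1)$: the instance is feasible, but one of the two last generations has fewer than $m$ vertices.

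When both have at least $m$ vertices, contract $m$ from each into a new source and a new target. Keep only these two vertices and the unvisited ones, and omit any direct edge from source to target. The edges and interior sets of this graph are unexposed, and its terminal edges have probability $(1-o(1))md/N$.

Let $Y:=|\cQ_0|$ in this graph. Lemma~\ref{lem:growth} gives
\[
\E Y\ge(1-o(1))\,m^2\,(d/N)\,M(x_N)\ge(1-o(1))\,m^2.
\]
Paths with disjoint interiors belong to $\cQ_0$ independently, so Lemma~\ref{lem:pairs} gives $\operatorname{Var}Y\le\E Y+Cm^3+o(1)$. By Chebyshev's inequality, $\Prob(Y=0)\le C/m+o(1)$. If $Y>0$, then $\OPT\le x_N+(2r+2)B$. Since $m$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Walks with cycles}

The sum in Theorem~\ref{th:gap} can diverge, since overlapping sets can form a cycle of cost zero. We avoid this by changing a few lengths, for the analysis only. Fix $\eta\in(0,1]$ and add $1$ to the length of each edge that lies on a cycle of cost at most $\eta$. Let $\hat c\ge c$ denote the new costs, and let $J$ be the number of modified edges. There are at most $N^k/k$ possible cycles with $k$ edges, so
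\begin{equation}\label{eq:J}
\E J\le\sum_{k\ge2}d^k\,\Prob(c_k\le\eta)<\infty.
\end{equation}

The next proof uses the classical encoding of a walk by a path and a heap of cycles~\cite{viennot}.

\begin{lemma}\label{lem:walks}
For each $T<\tau$, the sum $\sum_{w\in\cW\setminus\cP}2^{-(\hat c(w)-x_N)/T}$ tends to zero in probability.
\end{lemma}

\begin{proof}
Once the sum is below one, decreasing $T$ decreases every term. We may thus assume $T>\tau/2$. Write $\omega:=2^{-c/T}$ and $\hat\omega:=2^{-\hat c/T}$. Every cycle $\gamma$ satisfies $\hat\omega(\gamma)\le\min\{\omega(\gamma),2^{-\eta/T}\}$.

Call a cycle \emph{small} if it has at most $R$ edges, and \emph{large} otherwise. Let $S$ be the sum of $\omega$ over all cycles, and $S_R$ the sum over the large ones. Then $\E S\le A(T)$ and $\E S_R\le\sum_{k>R}\alpha_k(T)$. In addition,
\[
\Pi:=\prod_{\gamma\text{ small}}\frac1{1-\hat\omega(\gamma)}\le\exp\frac S{1-2^{-\eta/T}}.
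\]
The last bound does not depend on $R$. We can therefore fix $R$ so that $\Pi S_R\le1/2$ with probability as close to one as desired. The union of two intersecting cycles has more edges than vertices, so the small cycles are pairwise vertex disjoint with probability $1-O(1/N)$. We work on these two events.

Follow a walk $w\in\cW\setminus\cP$ and erase each cycle as soon as it closes. This produces a path $p$ and a list of cycles $\gamma_1,\ldots,\gamma_j$, the last of which meets $p$. We have $\hat c(w)\ge\hat c(p)+\sum_i\hat c(\gamma_i)$. These data determine $w$: its successive departures from a vertex $v$ are the edges leaving $v$ in the listed cycles, in order, followed by the edge of $p$ leaving $v$, if any.

This description is unchanged if two consecutive disjoint cycles are swapped. Hence $w$ is determined by $p$, by $\gamma_j$, by the list of large cycles among $\gamma_1,\ldots,\gamma_{j-1}$, and by the multiset of small cycles in each gap of that list. It follows that
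\[
\sum_{w\in\cW\setminus\cP}\hat\omega(w)\le U\sum_{i\ge0}\Pi^{i+1}S_R^i\le2\Pi U,\qquad U:=\sum_{p\in\cP}\ \sum_{\gamma\text{ meeting }p}\omega(p)\,\omega(\gamma).
\]

Paths that are not short contribute at most $S$ times their total weight to $U$, which is $N^{-2}O_P(1)$. Now condition on a short path $p$ with $k$ interior vertices, and on its sets. A cycle meeting $p$ has at least one excursion. By~\eqref{eq:first}, the expected weight of these cycles is at most
\[
\sum_{j\ge1}\big((k+2)^2dA(T)/N\big)^j\le2(k+2)^2dA(T)/N
\]
for large $N$. Since $\sum_k(k+2)^2\alpha_k(T)<\infty$, short paths contribute $O(N^{-2})$ to $\E U$. Thus $U=N^{-2}O_P(1)$. The claim follows from $2^{x_N/T}=N^{\tau/T}=o(N^2)$.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\eta:=1$ and $T\in(\delta,\tau)$. Since $y_e\le1$, any optimal solution of~\eqref{eq:rel} has cost at most $\REL+J$ under the modified lengths. These lengths still satisfy Assumption~\ref{ass}. Lemma~\ref{lem:key} and~\eqref{eq:gibbs} give
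\[
\REL+J\ge\E\hat c(W)-\delta H(W)\ge x_N-T\log\sum_{w\in\cW}2^{-(\hat c(w)-x_N)/T}+(T-\delta)H(W).
\]
The sum is $O_P(1)$ by Proposition~\ref{prop:opt} and Lemma~\ref{lem:walks}. We also have $J=O_P(1)$ and $\OPT=x_N+O_P(1)$. Therefore
\[
(\OPT-\REL)+(T-\delta)H(W)\le O_P(1),
\]
with a right-hand side that does not depend on the solution. Both terms on the left are nonnegative, and all the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prob}]
The constants $B$ and $L$ do not depend on $\sigma$, and $\delta=L\sigma\sqrt n\to0$. Shrinking the cubes cannot decrease $\tau$, so $\tau$ is bounded away from zero for small $\sigma$ by Example~\ref{ex:cubes}. Fix $\varepsilon>0$. Proposition~\ref{prop:opt} gives a constant $K$, independent of $\sigma$, such that feasible instances satisfy
\begin{equation}\label{eq:good}
\OPT\le x_N+K-1,\qquad\sum_{p\in\cP}2^{-(c(p)-\OPT)/T_0}\le K,
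\end{equation}
except with probability $\varepsilon+o(1)$.

We next rule out near ties. For $\xi$ uniform in $[0,1]^n$, let
\[
\chi(r):=\sup_{a,a'\in[0,1]^n,\ x\in\R}\Prob\big(|\ell(a,\xi)+\ell(\xi,a')-x|\le r\big).
\]
For $n\ge2$, the level sets of $\ell(a,\cdot)+\ell(\cdot,a')$ have measure zero. By compactness, $\chi(r)\to0$ as $r\to0$.

Consider distinct $p,p'\in\cQ_K$ with $|c(p)-c(p')|\le\eta$. By Lemma~\ref{lem:pairs}, we need only count pairs with one excursion. One of the two middle routes has a nonempty interior. At the price of a factor of two, assume it is that of $p'$, and let $v$ be its first interior vertex, with neighbors $u$ and $u'$ on $p'$. Omit $v$ when computing the interior cost of this route. This multiplies the bound~\eqref{eq:pairs} by at most $d$, and makes the counted event independent of $\xi_v$.

Given the other centers, $c(p)$ is fixed, and $c(p')$ is within $4\delta$ of a constant plus $\ell(\xi_u,\xi_v)+\ell(\xi_v,\xi_{u'})$. The expected number of near ties is thus at most $C4^{K/\tau}\chi(\eta+4\delta)+o(1)$.

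If $c_k\le\eta$, consecutive centers differ by at most $\sigma+\sqrt\eta$ in each coordinate. So~\eqref{eq:J} gives $\E J\le\sum_{k\ge2}d^k(2\sigma+2\sqrt\eta)^{n(k-1)}$. We can now fix $\eta\le1$ so that, for all small $\sigma$, there is no near tie and $J=0$, except with probability $2\varepsilon+o(1)$. Also, with probability $1-o(1)$, every path of cost at most $x_N+K$ is short.

On these events and~\eqref{eq:good}, there is a unique optimal path, and all other paths cost more than $\OPT+\eta$. They contribute at most $K2^{-\eta(1/\delta-1/T_0)}$ to the sum $Z$ of Theorem~\ref{th:exact}, which is below $1/32$ for small $\sigma$. For each such $\sigma$, the contribution of the remaining walks tends to zero in probability by Lemma~\ref{lem:walks}. Hence $\REL=\OPT$, except with probability $3\varepsilon+o(1)$.
\end{proof}

\section{Random instances with larger sets}\label{sec:large}

One might expect the relaxation to be asymptotically exact on any sparse random GCS with $\tau>0$, since these graphs are locally trees. This section shows that it is not.

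\begin{theorem}\label{th:large}
Fix $\lambda\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $n$ and every $d\ge d_0(n)$, the cube model with Euclidean lengths and $d\Lambda=\lambda$ has $\tau>0$. Moreover, for all large $N$, with probability at least $1-\varepsilon$ the instance is feasible and
\[
\REL\le1.1^{-n}\,\OPT.
\]
\end{theorem}

We first bound $\OPT$ from below. We then build a relaxed solution that spreads out from $s$ along one tree and contracts to $t$ along another, paying very little at each level.

\subsection{Lower bound on the optimal cost}

\begin{lemma}\label{lem:tau}
For fixed $d\Lambda=\lambda<1$ and large $n$, we have $\tau\ge\sigma/(3n^3)$.
\end{lemma}

\begin{proof}
Let $k:=n^2$ and consider a path with $k$ edges, conditioned on its first center. If its cost $c$ is at most $x$, the centers have range at most $\sigma+x$ in each coordinate. Choosing which center is the smallest in each coordinate gives
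\[
d^k\,\Prob(c\le x)\le d^k\big((k+1)(\sigma+x)^k\big)^n\le\lambda^k(k+1)^ne^{knx/\sigma}.
\]
For $\theta:=2kn/\sigma$, integration against $\theta e^{-\theta x}$ yields $d^k\E e^{-\theta c}\le2\lambda^k(k+1)^n$. This is less than one for large $n$. Splitting a long path into blocks of $k$ edges shows that $A(T)<\infty$ for $T=(\ln2)/\theta\ge\sigma/(3n^3)$.
\end{proof}

\subsection{A branching rule without drift}

A vertex has on average at most $\lambda<1$ out-neighbors whose cubes contain a given point. The next lemma gives access to $(5/4)^n$ times as many, by moving the point in a way that averages to zero. The \emph{core} of a cube is the concentric cube with side $3\sigma/4$.

\begin{lemma}\label{lem:rule}
Let $a$ lie in the core of a cube $\cX$ with side $\sigma$. There exist a cube $\mathcal B$ with side $5\sigma/4$ and a map $\phi:\mathcal B\to\cX$ with the following properties. For each $\xi\in\mathcal B$, the point $\phi(\xi)$ lies in the core of the cube with center $\xi$ and side $\sigma$. For $\xi$ uniform in $\mathcal B$, we have $\E\phi(\xi)=a$.
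\end{lemma}

\begin{proof}
We work one coordinate at a time, with $\sigma=1$, $\cX=[-1/2,1/2]$, and $|a|\le3/8$. Let $\kappa:=5a/8$, so that $|\kappa|\le1/4$, and let $\mathcal B:=[\kappa-5/8,\kappa+5/8]$. Define $\phi(\xi)$ as the point of $[\xi-3/8,\xi+3/8]$ closest to $2\kappa$. With probability $3/5$ it equals $2\kappa$. Otherwise it is uniform in $[\kappa-1/4,\kappa+1/4]$. Thus it lies in $\cX$, and its mean is $6\kappa/5+2\kappa/5=a$.
\end{proof}

\subsection{Construction of the relaxed solution}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Choose disjoint sets $\cV_1,\cV_2,\cV_3\subset\cV\setminus\{s,t\}$ with $N':=\lfloor(N-2)/3\rfloor$ vertices each. Define
\[
b:=\lambda\,(N'/N)\,(5/4)^n,\qquad R:=\lceil(5/4)^n\rceil\ge b.
\]
We take $N'\geq N/4$, take $n$ large enough that $b\ge2$, and take $d$ large enough that $d\ge8R^2$ and $(R+2)\sigma\le1/2$. Let $h\le\log N$ be the largest integer with $db^h\le N$. We write $Y\lesssim Y'$ if, for any prescribed failure probability, $Y$ is at most a constant times $Y'$ once $n$, $d$, and $N$ are large in this order. The constant depends only on the failure probability.

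\emph{Step 1: an ideal tree.}
We generate a tree of height $h$ in which each node $v$ has a center $\xi_v$ and an \emph{entry point} $a_v$ in the core of its cube. The root is $s$, with $a_s:=\xi_s$. Each node $u$ of depth less than $h$ draws a $\mathrm{Binomial}(N',d/N)$ number of \emph{candidates} with independent uniform centers. Its children are the candidates whose centers fall in a box with side $5\sigma/4$, chosen as follows.
\begin{itemize}
\item If the depth of $u$ is a multiple of $R$, we call $u$ a \emph{reset} node. The box is centered at $o:=(1/2,\ldots,1/2)$, and a child $v$ has $a_v:=\xi_v$.
\item Otherwise we call $u$ \emph{ordinary}. The box is given by Lemma~\ref{lem:rule} for $a=a_u$, and a child $v$ has $a_v:=\phi(\xi_v)\in\cX_u\cap\cX_v$.
\end{itemize}
Ordinary steps move the entry point by at most $\sigma$ in each coordinate. Below the root, all entry points therefore lie within $R\sigma$ of $o$ in each coordinate, and all boxes lie within $(R+2)\sigma$. In particular, the boxes are contained in $[0,1]^n$.

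The tree is thus a Galton--Watson tree whose offspring has mean $b$ and variance at most $b$. The size of its $i$th generation, divided by $b^i$, has mean one and variance at most $1/(b-1)$. We call the nodes of depth $h$ \emph{leaves} and denote their set by $\cL$. Then $\big||\cL|b^{-h}-1\big|\lesssim b^{-1/2}$.

\emph{Step 2: embedding in the graph.}
Independently for each node, give its candidates distinct uniformly random names in $\cV_1$. Scan the candidates in breadth-first order, and call one \emph{repeated} if its name has appeared before. A node is \emph{real} if neither it nor any ancestor is repeated.

Use the first occurrence of each name to define the center of that vertex. If that occurrence draws candidates, use their names to define the edges from that vertex into $\cV_1$, ignoring loops. Do the same for the edges from $s$, and sample everything else independently. Each draw is fresh when it is used, so this generates the cube model. The real nodes form a subtree of $G$.

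Let $n_i$ be the number of candidates of depth at most $i$, so that $\E n_i\le2N'(d/N)b^{i-1}$. Before the names are drawn, any given leaf has probability at most $\sum_{i\le h}n_i/N'$ of not being real. This bound has expectation at most $4db^{h-1}/N\le4/b$. Hence the fraction of leaves that are not real is $\lesssim1/b$.

Reversing all edges, we build an independent tree into $t$ on the vertices $\cV_2$.

\emph{Step 3: the flow.}
Consider the paths that follow the first tree to a real leaf, visit one vertex of $\cV_3$, enter a real leaf of the second tree, and follow that tree to $t$. Let $y$ be the average of their incidence vectors. Its support is acyclic, so the flow through each vertex is at most one.

We show that this family of paths is nonempty and loads the leaves almost uniformly. Condition on the two trees. With probability close to one, each has at least $b^h/2>N/(2db)$ real leaves. Let $Y_v$ count the paths through a real leaf $v$ of the first tree. This is a sum over $\cV_3$ of independent terms, each the product of a $\mathrm{Bernoulli}(d/N)$ variable and an independent binomial variable. Its mean $\mu$ does not depend on $v$, and
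\[
\mu\ge N'\frac{d^2}{N^2}\frac N{2db}\ge\frac d{8b}\ge b,\qquad\frac{\operatorname{Var}Y_v}{\mu^2}\le\frac1\mu+\frac N{N'd}\le\frac2b.
\]
The average of $|Y_v/\mu-1|$ over the real leaves is therefore $\lesssim b^{-1/2}$. In particular, the family is nonempty with probability close to one.

Set $Y_v:=0$ and $y_v:=0$ at nodes that are not real. Steps~1 and~2 give $\sum_{v\in\cL}|Y_v/(\mu b^h)-b^{-h}|\lesssim b^{-1/2}$. The leaf flows are obtained by normalizing the numbers $Y_v/(\mu b^h)$, whose sum differs from one by $\lesssim b^{-1/2}$. Consequently,
\begin{equation}\label{eq:leaves}
\sum_{v\in\cL}|y_v-b^{-h}|\lesssim b^{-1/2}.
\end{equation}

For a node $v$ of depth $i$, let $y_v^0:=b^{-i}$, and let $\tilde y_v$ be $b^{-h}$ times the number of leaves descending from $v$. At every depth, the sum of $|y_v-\tilde y_v|$ is at most the left-hand side of~\eqref{eq:leaves}. The sum of $|\tilde y_v-y_v^0|$ has expectation at most $(b-1)^{-1/2}$, by the variance bound in Step~1. Hence, for any deterministic weights $r_i\ge0$,
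\begin{equation}\label{eq:levels}
\sum_{i=1}^hr_i\sum_{v\text{ of depth }i}|y_v-y_v^0|\lesssim b^{-1/2}\sum_{i=1}^hr_i.
\end{equation}

\emph{Step 4: the positions.}
On an edge $(u,v)$ of the first tree, take the tail point to be $a_v$ if $u$ is ordinary, and $a_u$ if $u$ is a reset node. On an edge leaving a leaf $u$, take it to be $a_u$. In each case it lies in $\cX_u$. Take the head point of a tree edge $(u,v)$ to be the flow-weighted mean of the tail points of the edges leaving $v$. Treat the second tree symmetrically, and use the centers at the vertices of $\cV_3$. This defines a feasible point of~\eqref{eq:rel}.

We bound the length of each tree edge $(u,v)$ by the triangle inequality through $a_v$. The edges at the root contribute at most $2\sqrt n$ in this way, and the rest of the cost of the first tree is at most
\[
\Phi(y):=\sum_{u\text{ ordinary}}\Big\|\sum_{v\text{ child of }u}y_v(a_v-a_u)\Big\|_2+\sum_{\substack{u\text{ reset}\\u\ne s}}\ \sum_{v\text{ child of }u}y_v\|a_v-a_u\|_2.
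\]
Here the first sum also accounts for the distances from $a_v$ to the head points of the root edges.

\emph{Step 5: the cost.}
We first evaluate $\Phi$ at $y^0$, summing over the whole ideal tree. At an ordinary node, given the number of children, the vectors $a_v-a_u$ are independent, have mean zero, and have norm at most $\sigma\sqrt n$. Their sum has expected norm at most $\sigma\sqrt{nb}$. Each ordinary level thus contributes at most $\sigma\sqrt{n/b}$ to $\E\Phi(y^0)$.

Along a lineage, the vector $a_u-o$ at a reset node $u\ne s$ is a sum of $R$ martingale increments of norm at most $\sigma\sqrt n$. Its expected norm is at most $\sigma\sqrt{nR}$. Each reset level therefore contributes at most $2\sigma\sqrt{nR}$, and there are at most $h/R$ such levels. Since $R\ge b$, we obtain $\E\Phi(y^0)\le3h\sigma\sqrt{n/b}$.

Changing one weight $y_v$ changes $\Phi$ at a rate of at most $\sigma\sqrt n$ if the parent of $v$ is ordinary, and at most $2R\sigma\sqrt n$ if it is a reset node other than $s$. Summed over the levels, these rates are at most $3h\sigma\sqrt n$. By~\eqref{eq:levels}, it follows that $\Phi(y)\lesssim h\sigma\sqrt{n/b}$.

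The same bound holds for the second tree, and the edges through $\cV_3$ cost at most $4\sqrt n$ in total. For large $N$ we conclude that
\[
\REL\lesssim\sigma\sqrt{n/b}\,\log N.
\]
On the other hand, Proposition~\ref{prop:opt} and Lemma~\ref{lem:tau} give $\OPT\ge\sigma\log N/(6n^3)$ with probability $1-o(1)$. Thus $\REL/\OPT\lesssim n^{7/2}b^{-1/2}$. The theorem follows because $b\ge\lambda(5/4)^n/4$ and $\sqrt{5/4}>1.1$.
\end{proof}

\section{Conclusions}

We have bounded the gap of the GCS relaxation by the entropy of its flow, and hence by a weighted count of near-optimal walks. On sparse random graphs, this shows that errors do not accumulate along the optimal path as long as $\delta$ is smaller than the doubling length. For random cubes in a fixed high dimension and with a fixed large degree, the ratio $\REL/\OPT$ tends to one when $d\Lambda\le(5n)^{-n}$, and is exponentially small in $n$ when $d\Lambda=1/2$. We have not located the transition between these regimes, nor shown that one occurs in low dimensions. Extending the analysis to edge constraints, which arise in control problems, also remains open.

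\end{document}
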